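# Post-Nonlinear Mixtures With Non-Invertible Sensors: Identifiability of Regular State-Space Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Separability results for post-nonlinear mixtures assume that every sensor distortion can be inverted. We show that memory in the mixed signals can replace this assumption. The mixtures are the outputs of a stable linear state-space system, whose i.i.d. input has an unknown distribution with an exponential moment. Each sensor is an unknown memoryless channel, which may saturate, fold, add noise, or deliver a single bit. We require analytic smoothing (any amount of Gaussian noise ahead of the sensors provides it), aperiodic sensors, at least two poles, no multiplicative relation among the poles, and a nondegeneracy condition on the output covariance of one sensor. Among such systems, the law of the observations determines the poles, the entire law of the undistorted mixtures, and the characteristic of every sensor, up to one scale factor per sensor. For generic second-order statistics and all but countably many offsets of one sensor, uniqueness holds against all analytically smoothed systems of no greater order. Applications to mixtures of autoregressive sources and to Wiener systems are given. The results concern exact distributions, and no estimation rate is claimed.**

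***Index Terms*—Blind identification, one-bit sensors, post-nonlinear mixtures, source separation, Wiener systems.**

## I. Introduction

A post-nonlinear (PNL) mixture is a linear mixture of independent sources observed through unknown memoryless distortions:

$$e_i(t)=f_i\Big(\sum_{j=1}^n a_{ij}s_j(t)\Big),\qquad i=1,\dots,p. \tag{1}$$

Taleb and Jutten [14] introduced it as a nonlinear model that keeps the indeterminacies of the linear one. Their separating structure inverts the $f_i$ and then the matrix $\boldsymbol A=(a_{ij})$. It makes no use of the temporal dependence of the sources.

Later work has refined the separability conditions [1], admitted dependent sources [12], exploited temporal correlation [19], and treated convolutive mixtures [4] and Wiener systems [15], [16]. All of it keeps the $f_i$ invertible. Yet amplifiers clip, converters quantize, and neurons emit counts. Solé-Casals and Jutten [13] raised the question of whether temporally correlated sources allow non-bijective distortions.

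Existing answers need strong prior knowledge. The arcsine law [17] recovers the correlation of a process from its signs, provided the process is Gaussian. System identification from binary sensors [18] uses a known input. Identifiability theorems for hidden Markov and related models assume a finite state space [2], injective conditional operators [10], or an injective observation map with additive noise [7], [8]. None of these covers a continuous state of unknown distribution seen through an unknown one-bit sensor.

In this paper, we prove that such a system is identifiable under three hypotheses:

- The linear part is a stable state-space system with at least two poles, no multiplicative relation among its poles, and an input with an exponential moment.
- The sensors are aperiodic, and either they or the input provide analytic smoothing.
- One sensor satisfies a nondegeneracy condition, which holds generically.

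The numbers of sources and sensors are arbitrary. Source waveforms cannot in general be restored exactly through such sensors. What is recovered is the joint law of the undistorted mixtures and the observations.

The proof expands long-lag dependence in Appell polynomials, a standard tool for functions of linear processes [3], [9]. The first-order term is a relative of Bussgang's formula [5], and chaining the expansions is in the spirit of observable operator models [11]. The step that we believe to be new is a recursion, based on state displacements that one sensor cannot feel, which recovers derivatives of every order.

Section II describes two obstructions. Section III presents the model and the main theorem, and Section IV derives it. Section V gives applications. Proofs are in the Appendix.

## II. Non-Invertible Distortions

### A. White Sources

Suppose that the sources in (1) are i.i.d. in time and that each $f_i$ is a comparator. The law of the observations then consists of $2^p$ probabilities. These cannot determine the source distributions.

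### B. Noiseless Channels With Memory

Memory alone does not suffice either. Let $w(t)=\pm1$ be i.i.d. and

$$e(t)=\operatorname{sign}\sum_{k\ge0}a(k)w(t-k),\qquad a(0)>\sum_{k\ge1}|a(k)|. \tag{2}$$

Then $e(t)=w(t)$, whatever the filter.

### C. Conclusion

In (2), the remote past does displace the input of the comparator, but the displacement has no visible effect. We therefore need both memory and some smoothing. With both, the past acts as a weak probing signal, whose effect can be read in the statistics of the output.

## III. Post-Nonlinear Mixtures With Arbitrary Sensors

### A. The Model

The undistorted mixtures $x(t)\in\mathbb R^p$ are given by the stationary solution of

$$\xi(t)=\Lambda\xi(t-1)+w(t),\qquad x(t)=C\xi(t),\qquad \xi(t)\in\mathbb R^d. \tag{3}$$

The matrix $\Lambda$ has spectral radius less than 1. Its eigenvalues $\lambda_1,\dots,\lambda_d$ are the *poles*, and $d$ is the *order*. The rows of $C$ are denoted $c_i$. The $w(t)$ are i.i.d. with zero mean, and $E[e^{\varepsilon|w(0)|}]<\infty$ for some $\varepsilon>0$.

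The components of $w(t)$ may be dependent or degenerate. Thus (3) includes instantaneous mixtures of autoregressive sources. It also includes convolutive mixtures of any number of i.i.d. sources through causal stable rational filters, minimum phase or not, whose numerators have lower degree in $z^{-1}$ than their denominators.

Sensor $i$ is a Markov kernel $P_i$. Given the process $x$, the observations $e_i(t)$ are independent and

$$\Pr\{e_i(t)\in S\mid x\}=P_i(S\mid x_i(t)). \tag{4}$$

For an event $S$, the function $F=P_i(S\mid\cdot)$ is called a *response* of the sensor. Offsets and sensor noise, before or after the distortion, are part of $P_i$.

We call the system *analytic* if one of the following holds.

- **A1.** Each response satisfies $\sup|F^{(j)}|\le K^{j+1}j!$ for some $K$ and all $j$.
- **A2.** For some $N_0$, the vector $\sum_{k=0}^{N_0-1}\Lambda^kw(-k)$ has a density $q$ such that $\int|\partial^\alpha q(y)|e^{\varepsilon|y|}dy\le K^{|\alpha|+1}\alpha!$ for some $K,\varepsilon>0$ and all $\alpha$.

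Condition A1 holds whenever each sensor is preceded by independent Gaussian noise of positive variance. The sources may then be discrete. Condition A2 allows noiseless sensors. It holds, for example, in a controllable system driven by independent sources with logistic or finite Gaussian-mixture densities.

The *spectrum* of a bounded function is the support of its distributional Fourier transform. A response is *aperiodic* if its spectrum has an accumulation point in $\mathbb R$. A sensor is aperiodic if it has such a response.

*Lemma 1:* If $F$ is aperiodic and $\nu$ is a complex measure with an exponential moment, then $F*\nu=0$ implies $\nu=0$. A response that is not almost everywhere constant and has a limit at $+\infty$ or at $-\infty$ is aperiodic. ■

Comparators, quantizers, clippers and square-law detectors are therefore aperiodic. Modulo converters are not.

### B. Regular Systems

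Write $\lambda^\alpha=\prod_k\lambda_k^{\alpha_k}$ for $\alpha\in\mathbb N^d$. An analytic system is *regular* if it satisfies the following three conditions, after renumbering the sensors if necessary.

- **R1.** $d\ge2$, and the numbers $\lambda^\alpha$, $\alpha\in\mathbb N^d$, are all distinct. In particular, the poles are simple and nonzero.
- **R2.** Every $c_i$ is nonzero, and every sensor is aperiodic.
- **R3.** Let $x_1=\sum_kx_{1k}$ be the decomposition of $x_1$ along the eigenvectors of $\Lambda$. Sensor 1 has a response $F$ for which, with $m(b)=E[F(x_1+b)]$, the numbers

$$\rho_k=m'(0)\,E[F(x_1)\,x_{1k}],\qquad k=1,\dots,d, \tag{5}$$

are all nonzero. If $d=2$, we also require that $\rho_1/\rho_2$ is not a positive rational number.

The system is *strongly regular* if, in addition, $m^{(j)}(0)\ne0$ for every $j\ge1$.

We shall see that $\rho_k$ is the coefficient of $\lambda_k^T$ in the observed probability $\Pr\{e_1(0)\in S,\ e_1(T)\in S\}$, where $S$ is the event defining $F$. Thus R3 asks that every pole be visible in one output covariance. The next result shows that this is the usual situation, whatever the distribution of the input and the shape of the sensor.

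*Proposition 1:* Let an analytic system satisfy R1 and R2, and write $E[x_1(0)x_1(T)]=\sum_kr_k\lambda_k^T$ for $T\ge0$. Suppose that every $r_k$ is nonzero and, if $d=2$, that $r_1/r_2$ is not a positive rational number. Then, for all but countably many $b$, the system with first sensor $P_1(\cdot\mid x+b)$ is strongly regular. ■

Together with R1, the hypotheses on the $r_k$ exclude only countably many algebraic relations among the parameters $(\lambda_k,r_k)$.

### C. Identifiability

A tilde marks the quantities of a second system.

*Theorem 1:* Let a regular system and a second analytic system produce observation processes with the same law. Suppose that either

- (a) the second system is regular, or
- (b) the first system is strongly regular and $\tilde d\le d$.

Then $\tilde d=d$, and there exist an invertible matrix $U$ and a nonsingular diagonal matrix $D=\operatorname{diag}(D_1,\dots,D_p)$ with the following properties.

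1. $\tilde\Lambda=U\Lambda U^{-1}$ and $\tilde C=DCU^{-1}$.
2. The processes $\tilde x$ and $Dx$ have the same law.
3. $\tilde P_i(S\mid D_iy)=P_i(S\mid y)$ for every sensor $i$, every event $S$ and Lebesgue-almost every $y$. ■

The scale factors $D_i$ cannot be avoided, since an unknown sensor absorbs any gain. Apart from them, the sensors hide nothing about the law of $x$. Any property of the linear system that does not depend on these gains, and can be identified from $x$, can be identified from $e$.

One sensor with binary output is enough. The theorem then recovers two unknown infinite-dimensional objects from one stream of bits: the law of $x$ and the response curve of the sensor. Additional sensors need only satisfy R2.

The requirement $d\ge2$ plays a role similar to that of the two nonzero entries per row in [14]. The reference sensor must mix at least two modes, so that some displacement of the state leaves its input unchanged.

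## IV. Derivation of the Theorem

### A. The Past as a Probing Signal

A *pattern* $\Phi$ is a finite product of indicators $\mathbf 1\{e_i(t)\in S\}$ over distinct pairs $(i,t)$ with $t\ge0$. Let $\Phi_T$ be the same pattern delayed by $T$. Let $E_u$ denote expectation when $\xi(0)$ is replaced by $\xi(0)+u$, the later inputs being unchanged. Define

$$R_\alpha(\Phi)=\partial_u^\alpha E_u[\Phi]\,\big|_{u=0}. \tag{6}$$

Under R1, coordinates of states and derivatives refer to a basis of eigenvectors $v_1,\dots,v_d$ of $\Lambda$. When these are complex, derivatives are extended by complex linearity. The $k$th unit multi-index is $\epsilon_k$.

Only $R_0$ is observed directly. The other $R_\alpha$ describe an experiment that the observer cannot perform, and our aim is to deduce them from $R_0$.

Write $\xi=\xi(0)$ and $\kappa(\theta)=\log E[e^{\theta\cdot\xi}]$. The Appell polynomials $\mathcal A_\gamma$ of $\xi$ are defined by

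$$\sum_\gamma\frac{\theta^\gamma}{\gamma!}\mathcal A_\gamma(y)=e^{\theta\cdot y-\kappa(\theta)}. \tag{7}$$

For $\Psi=\mathbf 1\{e_i(0)\in S\}$ with response $F$, put $\ell_\delta(b)=E[F(x_i+b)\mathcal A_\delta(\xi)]$ and

$$H_\gamma(u)=E[F(x_i+c_i\cdot u)\mathcal A_\gamma(\xi+u)]=\sum_{\delta\le\gamma}\binom\gamma\delta u^{\gamma-\delta}\ell_\delta(c_i\cdot u). \tag{8}$$

Finally, let $M_{\alpha\gamma}=\partial^\alpha H_\gamma(0)/\gamma!$.

*Lemma 2:* Consider an analytic system, and let $r<1$ exceed the spectral radius of $\Lambda$. The functions $H_\gamma$ are real analytic, and so are the $\ell_\delta$ if $c_i\neq0$. Under R1, for every $\alpha$, $\Phi$ and $N$,

$$R_\alpha(\Psi\Phi_T)=\sum_{|\gamma|<N}\lambda^{\gamma T}M_{\alpha\gamma}R_\gamma(\Phi)+O(r^{NT}),\qquad T\to\infty. \tag{9}$$

Without R1, $E[\Psi\Phi_T]$ still equals, up to $O(r^{NT})$, a finite linear combination of terms $T^jz^T$ in which each $z$ is a product of poles. ■

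The coefficients of such expansions are unique. Indeed, a finite combination of terms $T^jz^T$ that is $O(\eta^T)$ contains no term with $|z|>\eta$. We use this repeatedly to compare the two systems.

### B. Displacements That a Sensor Does Not Feel

Let $\Psi^*$ be the indicator at time 0 of the event in R3. Since $\rho_k\ne0$, we may normalize the eigenvectors by $c_1\cdot v_k=1$. Put $L_k=\ell_{\epsilon_k}(0)$, computed for $\Psi^*$. Then

$$R_\alpha(\Psi^*)=m^{(|\alpha|)}(0),\qquad \rho_k=L_k\,m'(0). \tag{10}$$

With $\alpha=0$, (9) gives each $R_\gamma$ at best up to an unknown factor, which might vanish. A displacement $u$ with $\sum_ku_k=0$ removes this difficulty. It leaves $x_1(0)$ unchanged but moves the later samples. For instance, with $d=2$ and $u=(1,-1)$,

$$(R_{\epsilon_1}-R_{\epsilon_2})(\Psi^*\Psi^*_T)=(\lambda_1^T-\lambda_2^T)\big[m(0)m'(0)+(L_1\lambda_1^T+L_2\lambda_2^T)m''(0)+\cdots\big].$$

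First derivatives thus yield a second derivative, with a known coefficient. The same happens at every order.

*Lemma 3:* Consider an analytic system satisfying R1 and $c_1\cdot v_k=1$ for all $k$. Let $|\gamma|=j+1$, and let $u\in\mathbb C^d$ satisfy $\sum_ku_k=0$. Then, for $\Psi=\Psi^*$,

$$\sum_{|\alpha|=j}\frac{u^\alpha}{\alpha!}M_{\alpha\gamma}=\Pi_\gamma(u):=\frac1{\gamma!}\sum_{k:\gamma_k\ge1}\gamma_kL_ku^{\gamma-\epsilon_k}. \tag{11}$$

If the system is regular, such a $u$ can be chosen with $\Pi_\gamma(u)\ne0$. ■

### C. Comparison of Two Systems

*Lemma 4:* Under the hypotheses of Theorem 1, the two systems have the same order and the same poles. ■

*Lemma 5:* Under the hypotheses of Theorem 1, one can change the state basis of the second system and rescale its first mixture so that $\tilde\Lambda=\Lambda$, $\tilde c_1=c_1$, and $\tilde R_\alpha(\Phi)=R_\alpha(\Phi)$ for every $\alpha$ and every pattern $\Phi$. ■

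The two systems therefore respond identically to displacements of the state. The rest of the proof is a deconvolution. It recovers the derivatives of $\kappa$ along the rows of $C$, which determine the law of $x$, and then the sensors.

## V. Applications

### A. Instantaneous Mixtures

For monotone sensors and first-order sources, R3 holds at every offset. Consider

$$s_j(t)=\lambda_js_j(t-1)+w_j(t),\qquad e_i(t)=f_i\Big(\sum_{j=1}^na_{ij}s_j(t)+n_i(t)\Big). \tag{12}$$

*Corollary 1:* Consider the models (12) with the following properties.

- There are $n\ge3$ sources, and the $\lambda_j\in(-1,1)$ satisfy R1.
- The $w_j$ are mutually independent i.i.d. sequences with zero mean, positive variance and an exponential moment.
- The $n_i$ are white Gaussian noises of positive variance, independent of each other and of the sources.
- The $f_i$ are nondecreasing and nonconstant.
- $\boldsymbol A$ has no zero row, and its first row has no zero entry.

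Within this class, the law of $e$ determines $n$, the poles, $\boldsymbol A$, the laws of the sources and the sensor kernels. The only indeterminacies are a permutation of the sources and a scaling of each source and each mixture. ■

The corollary holds for every $p\ge1$, and all the $f_i$ may be comparators. Since the joint law of $(s,e)$ is determined, so is the minimum mean square error estimator of the sources.

### B. Wiener Systems

*Corollary 2:* Let two single-sensor systems of the form (3), (4) be driven by scalar non-Gaussian i.i.d. inputs, and let them satisfy the hypotheses of Theorem 1. Then their filters coincide up to gain and delay, their input laws coincide up to scale, and their sensors coincide up to a scaling of the sensor input. ■

In particular, under A2 and regularity, the signs of a non-Gaussian ARMA process determine its input distribution and its filter, including the phase. The arcsine law gives only the correlation, and only for a Gaussian input.

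## VI. Conclusion

For regular state-space mixtures, blind identification does not need invertible distortions. The law of the observations determines the law of the linear mixtures and the characteristics of the sensors, up to one gain per sensor.

Several cases are not covered: a single pole, multiplicatively related poles, finite impulse response terms, and periodic sensors. Neither are systems in which no sensor satisfies R3, such as an even sensor with a symmetric input. We do not claim that these systems are unidentifiable.

The proof relies on exponentially small terms and on analytic continuation. It provides neither a practical algorithm nor a rate of convergence. The accuracy attainable from a finite record remains to be determined.

## Appendix

*Proof of Lemma 1:* The transform $\hat\nu$ is analytic near the real axis, and each of its derivatives is bounded on that axis. Hence $F*\nu=0$ gives $\hat\nu\hat F=0$, so $\hat\nu$ vanishes on the spectrum of $F$. If this set has an accumulation point, then $\nu=0$.

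Now suppose that $F$ has a limit at one end and that its spectrum has no accumulation point. Let $\chi$ be a Schwartz function whose transform has compact support not containing 0. Then $F*\chi$ is bounded and has finite spectrum, so it is a trigonometric sum. Since $\int\chi=0$, it tends to 0 at that end, and therefore vanishes. The spectrum of $F$ is thus contained in $\{0\}$. So $F$ is almost everywhere a bounded polynomial, that is, a constant.

*Proof of Lemma 2:* The state $\xi$ has an exponential moment. For a smooth function $Q$, let

$$J(u)=E[F(c_i\cdot(\xi+u))\,Q(\xi+u)].$$

We need two facts about $J$.

- If the derivatives of $Q$ up to order $|\alpha|$ are bounded by $\eta(1+|y|)^N$, then $\partial^\alpha J(0)=O(\eta)$.
- If $Q$ is a polynomial, then $J$ is real analytic.

Under A1, both follow by differentiating under the expectation. Under A2, $\xi$ has a density $\pi$, which is the convolution of $q$ with a law having an exponential moment. So $\pi$ satisfies the bounds of A2 with other constants, and we differentiate $J(u)=\int F(c_i\cdot y)Q(y)\pi(y-u)\,dy$ instead.

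Thus $H_\gamma$ is analytic. If $c_i\ne0$, induction on $\gamma$ in (8) shows that $\ell_\gamma$ is analytic.

Write $\xi(T)=\Lambda^T\xi(0)+\zeta_T$, where $\zeta_T$ depends only on $w(1),\dots,w(T)$. Here $\Lambda^T$ is the $T$th power of $\Lambda$. Put

$$G(y)=E[\Phi\mid\xi(0)=y],\qquad G_T(y)=E[G(y+\zeta_T)].$$

Each derivative of $G_T$ is bounded uniformly in $y$ and in large $T$. Under A1, this is already true of $G$. Under A2, $\zeta_T$ contains an independent summand with density $q$ when $T\ge N_0$.

Let $V(y)=G_T(\Lambda^Ty)$, so that $|\partial^\gamma V|=O(r^{|\gamma|T})$. The Markov property gives

$$E_u[\Psi\Phi_T]=E[F(c_i\cdot(\xi+u))\,V(\xi+u)]. \tag{13}$$

By stationarity, $E_u[\Phi]=E[G_T(\Lambda^T\xi+u)]$. Under R1, it follows that

$$E[\partial^\gamma V(\xi)]=\lambda^{\gamma T}R_\gamma(\Phi). \tag{14}$$

By (7), every polynomial $Q$ satisfies $Q(y)=\sum_\gamma\mathcal A_\gamma(y)E[\partial^\gamma Q(\xi)]/\gamma!$. Apply this to the Taylor polynomial of $V$ at 0 of degree $N-1$. Each derivative of the Taylor remainder is $O(r^{NT}(1+|y|)^N)$. The same bound therefore holds for each derivative of

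$$V(y)-\sum_{|\gamma|<N}\mathcal A_\gamma(y)\,E[\partial^\gamma V(\xi)]/\gamma!.$$

Substituting into (13), and using (14) and the first fact about $J$, gives (9).

Without R1, we work in any basis. The right side of (14) is then replaced by a combination of the $R_{\gamma'}(\Phi)$, $|\gamma'|=|\gamma|$, whose coefficients are polynomials in the entries of $\Lambda^T$. This proves the last assertion.

*Proof of Lemma 3:* The left side of (11) is the homogeneous part of degree $j$ of the Taylor series of $H_\gamma/\gamma!$. When $\sum_ku_k=0$, each $\ell_\delta(c_1\cdot u)$ in (8) reduces to $\ell_\delta(0)$. The terms of degree $j$ are then those with $|\delta|=1$, which gives (11).

If no $u_k$ is zero, then

$$\gamma!\,\Pi_\gamma(u)=u^\gamma\sum_k\gamma_kL_k/u_k.$$

For $d\ge3$, choose $k$ with $\gamma_k\ge1$. Let $u_k\to0$ while the other coordinates tend to nonzero values with sum zero. The last sum becomes unbounded, so it is nonzero for some $u$. For $d=2$, take $u=(1,-1)$. The sum equals $\gamma_1L_1-\gamma_2L_2$, which is nonzero by R3 and (10).

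*Proof of Lemma 4:* By (9) and (10), $\lambda_k^T$ occurs in $E[\Psi^*\Psi^*_T]$ with coefficient $\rho_k\ne0$. By Lemma 2 for the second system, each $\lambda_k$ is therefore a product of the $\tilde\lambda_l$.

In case (a), the converse also holds, so the two sets of poles generate the same multiplicative monoid. By R1, the poles are exactly the elements of this monoid, other than 1, that are not products of two elements other than 1. The two sets coincide.

Consider case (b). The nonzero $\tilde\lambda_l$ number at most $d$, and they generate a group containing a free abelian group of rank $d$. Hence $\tilde d=d$, and the second system satisfies R1. Write $\lambda_k=\tilde\lambda^{\beta_k}$, and let $B$ be the nonnegative integer matrix with columns $\beta_k$. It is nonsingular by R1, and $\lambda^\alpha=\tilde\lambda^{B\alpha}$. We must show that $B$ is a permutation matrix.

Since $\rho_k\neq0$, we have $\tilde R_{\beta_k}(\Psi^*)\ne0$. This requires $\tilde c_1\cdot\tilde v_l\ne0$ for every $l$ in the support of $\beta_k$. As $B$ has no zero row, we may normalize $\tilde c_1\cdot\tilde v_l=1$ for all $l$.

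*Step 1.* We claim that, for every $\alpha$, there is a scalar $z_\alpha$ such that $R_\alpha=z_\alpha\tilde R_{B\alpha}$ on all patterns. This is true for $\alpha=0$. Suppose that it holds for $|\alpha|=j$, and let $|\gamma|=j+1$. Choose $u$ as in Lemma 3, and expand

$$\sum_{|\alpha|=j}\frac{u^\alpha}{\alpha!}R_\alpha(\Psi^*\Phi_T) \tag{15}$$

in both systems. In the first, the coefficient of $\lambda^{\gamma T}$ is $\Pi_\gamma(u)R_\gamma(\Phi)$. In the second, it is $\tilde R_{B\gamma}(\Phi)$ times a scalar that does not depend on $\Phi$. The claim follows.

Evaluating on $\Psi^*$ gives $m^{(|\alpha|)}(0)=z_\alpha\tilde m^{(|B\alpha|)}(0)$. The left side is nonzero by strong regularity, and for $\alpha=0$ because $\rho_k\neq0$. Hence

$$z_\alpha\ne0,\qquad \tilde m^{(|B\alpha|)}(0)\ne0\qquad\text{for all }\alpha\in\mathbb N^d. \tag{16}$$

*Step 2.* Fix $\alpha_0$ with $N=|B\alpha_0|\ge2$. We claim that every $\beta$ with $|\beta|=N$ belongs to $B\mathbb N^d$.

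Suppose that some $\beta$ does not. Then $\tilde\lambda^{\beta T}$ does not occur in the expansion of $R_\alpha(\Psi^*\Psi^*_T)$, for any $\alpha$. By Step 1 and (9), $\tilde M_{B\alpha,\beta}\,\tilde R_\beta(\Psi^*)=0$. But $\tilde R_\beta(\Psi^*)=\tilde m^{(N)}(0)\ne0$ by (16). So $\tilde M_{\sigma\beta}=0$ for every $\sigma\in B\mathbb N^d$.

For $|\sigma|\ge N$, formula (8) gives

$$\beta!\,\tilde M_{\sigma\beta}=\sum_{\delta\le\beta}\binom\beta\delta(\sigma)_\delta\,\tilde\ell_{\beta-\delta}^{\,(|\sigma|-|\delta|)}(0), \tag{17}$$

where $(\sigma)_\delta=\prod_k\sigma_k(\sigma_k-1)\cdots(\sigma_k-\delta_k+1)$.

Choose $\zeta\in\mathbb Z^d$ with $B\zeta=(\det B)(1,\dots,1,1-d)$. The entries of $B\zeta$ are nonzero and sum to zero. Take $\alpha_1$ with entries so large that $\alpha_0+\alpha_1+h\zeta\in\mathbb N^d$ for $h=0,\dots,N$, and set $\sigma=B(\alpha_0+\alpha_1+h\zeta)$.

Then $|\sigma|=N+|B\alpha_1|$ does not depend on $h$. So (17) is a polynomial in $h$ of degree $N$, with leading coefficient

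$$(B\zeta)^\beta\,\tilde m^{(|B\alpha_1|)}(0)\ne0.$$

It vanishes at the $N+1$ points $h=0,\dots,N$, which is impossible. This proves the claim.

*Step 3.* Since $N\epsilon_l\in B\mathbb N^d$ for each $l$, some column of $B$ is a multiple of $\epsilon_l$. After reordering, $B$ is thus diagonal. Since $\epsilon_l+(N-1)\epsilon_{l'}\in B\mathbb N^d$ for $l'\ne l$, its diagonal entries equal 1.

*Proof of Lemma 5:* By Lemma 4, both systems satisfy R1 with the same poles. The coefficient $\rho_k\neq0$ is common to them, so $\tilde c_1\cdot\tilde v_k\ne0$ and $\tilde m'(0)\ne0$.

Normalize $\tilde c_1\cdot\tilde v_k=1$. The linear map $v_k\mapsto\tilde v_k$ is real, because conjugate poles have conjugate normalized eigenvectors. Using it as a change of basis, we may assume that $\tilde\Lambda=\Lambda$ and $\tilde c_1=c_1$.

Next, multiply the second state by a real constant, compensating in its first sensor and in the other rows of $\tilde C$, so that $\tilde m'(0)=m'(0)$. By (10), $\tilde L_k=L_k$. The polynomials $\Pi_\gamma$ are therefore the same in both systems.

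We have $R_0=\tilde R_0$. Suppose that $R_\alpha=\tilde R_\alpha$ for $|\alpha|=j$, and let $|\gamma|=j+1$. Comparing the coefficients of $\lambda^{\gamma T}$ in (15) gives

$$\Pi_\gamma(u)R_\gamma(\Phi)=\Pi_\gamma(u)\tilde R_\gamma(\Phi)\qquad\text{whenever }\textstyle\sum_ku_k=0.$$

Lemma 3 gives $R_\gamma=\tilde R_\gamma$.

*Proof of Theorem 1:* Normalize the second system as in Lemma 5. Fix a sensor $i$ and an event $S$, with responses $F$ and $\tilde F$ in the two systems.

*Step 1: the rows of $C$.* For $\Psi=\mathbf 1\{e_i(0)\in S\}$, Lemma 5 says that $H_0$ and $\tilde H_0$ have the same Taylor series. By analyticity,

$$\ell_0(c_i\cdot u)=\tilde\ell_0(\tilde c_i\cdot u),\qquad u\in\mathbb R^d.$$

Let $\nu_\delta(dy)=E[\mathcal A_\delta(\xi)\,\mathbf 1\{-x_i\in dy\}]$. These measures have exponential moments, and $\ell_\delta=F*\nu_\delta$.

If $F$ is aperiodic, then $\ell_0$ is not constant, since otherwise Lemma 1 would make $\nu_0$ translation invariant. Consequently $\tilde c_i\cdot u=0$ implies $c_i\cdot u=0$, so $\tilde c_i$ is a nonzero multiple of $c_i$. Rescale each $\tilde x_i$, compensating in its sensor, so that $\tilde C=C$. This proves assertion 1.

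*Step 2: the functions $\ell_\delta$.* The function $m$ is bounded, analytic and nonconstant. Hence $m^{(N)}(0)\ne0$ for infinitely many $N$. Take such an $N$ and let $|\gamma|=N$.

Apply (9) with $\Phi=\Psi^*$. Lemma 5 and (10) give $M_{\alpha\gamma}=\tilde M_{\alpha\gamma}$ for every $\alpha$, so $H_\gamma=\tilde H_\gamma$. Multiplying by $\theta^\gamma/\gamma!$ and summing over $|\gamma|=N$, we obtain from (8)

$$\sum_{j=0}^N\frac{(\theta\cdot u)^{N-j}}{(N-j)!}\sum_{|\delta|=j}\frac{\theta^\delta}{\delta!}(\ell_\delta-\tilde\ell_\delta)(c_i\cdot u)=0.$$

If $\theta$ is a real linear form not parallel to $c_i$, the pair $(\theta\cdot u,c_i\cdot u)$ ranges over $\mathbb R^2$. Each inner sum must then vanish identically. Such forms $\theta$ are dense because $d\ge2$, and $N$ is arbitrarily large. Therefore

$$F*\nu_\delta=\tilde F*\tilde\nu_\delta\qquad\text{for all }\delta\text{ and all events }S. \tag{18}$$

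*Step 3: the law of $x$.* It follows from (18) that $F*(\nu_\delta*\tilde\nu_0-\tilde\nu_\delta*\nu_0)=0$. Choosing $F$ aperiodic, Lemma 1 gives

$$\nu_\delta*\tilde\nu_0=\tilde\nu_\delta*\nu_0. \tag{19}$$

By (7), for small $\theta$ and $\omega$,

$$\sum_\delta\frac{\theta^\delta}{\delta!}E[\mathcal A_\delta(\xi)e^{\omega x_i}]=e^{\kappa(\theta+\omega c_i)-\kappa(\theta)}.$$

So (19) shows that $\Delta=\kappa-\tilde\kappa$ satisfies $\Delta(\theta+\omega c_i)=\Delta(\theta)+\Delta(\omega c_i)$. Both states have zero mean, so $\nabla\Delta(0)=0$. Differentiating at $\omega=0$ gives

$$c_i\cdot\nabla\Delta=0\quad\text{near }0,\qquad i=1,\dots,p. \tag{20}$$

Given small row vectors $\omega_0,\dots,\omega_T$, define row vectors $\theta_{T+1}=0$ and $\theta_t=\omega_tC+\theta_{t+1}\Lambda$. Then

$$\sum_{t=0}^T\omega_t\cdot x(t)=\theta_0\cdot\xi(0)+\sum_{t=1}^T\theta_t\cdot w(t).$$

By stationarity, $\log E[e^{\theta\cdot w(t)}]=\kappa(\theta)-\kappa(\theta\Lambda)$. Hence

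$$\log E\Big[\exp\sum_{t=0}^T\omega_t\cdot x(t)\Big]=\sum_{t=0}^T\big[\kappa(\theta_t)-\kappa(\theta_{t+1}\Lambda)\big].$$

The two arguments in each bracket differ by $\omega_tC$. By (20), each bracket is unchanged when $\kappa$ is replaced by $\tilde\kappa$. The moment generating functions of $x$ and $\tilde x$ thus agree near 0, which proves assertion 2.

*Step 4: the sensors.* We now have $\nu_0=\tilde\nu_0$. Since $\hat\nu_0$ is analytic and not identically zero, (19) gives $\nu_\delta=\tilde\nu_\delta$. So (18) reads $(F-\tilde F)*\nu_\delta=0$.

Every power of $x_i=c_i\cdot\xi$ is a combination of the $\mathcal A_\delta(\xi)$. Hence $(F-\tilde F)*(y^j\nu_0)=0$ for every $j$. All derivatives of $\hat\nu_0$ therefore vanish on the spectrum of $F-\tilde F$. By analyticity, this spectrum is empty, and $F=\tilde F$ almost everywhere. Undoing the normalizations proves the theorem.

*Proof of Proposition 1:* Since $r_k=E[x_1x_{1k}]\ne0$, we may normalize $c_1\cdot v_k=1$. Let $F$ be an aperiodic response of sensor 1. An offset $b$ preserves analyticity, R1 and R2. It replaces $m^{(j)}(0)$ by $m^{(j)}(b)$, and $L_k$ by $\ell_{\epsilon_k}(b)$.

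It suffices to avoid the zeros of countably many analytic functions: the $m^{(j)}$ with $j\ge1$, the $\ell_{\epsilon_k}$, and, if $d=2$, the functions $\gamma_1\ell_{\epsilon_1}-\gamma_2\ell_{\epsilon_2}$ with $\gamma_1,\gamma_2$ positive integers. We check that none vanishes identically.

The function $m$ is bounded, and it is nonconstant by Step 1 of the preceding proof, so it is not a polynomial. The other functions have the form $F*\nu$, where $\nu$ has first moment $-r_k$ or $-(\gamma_1r_1-\gamma_2r_2)$. These moments are nonzero, so Lemma 1 applies. Each function thus has at most countably many zeros.

*Proof of Corollary 1:* Take $\xi=s$. Condition A1 holds because of the noise. For each sensor, some event $\{e_i>y\}$ has as its response a Gaussian distribution function $F$, which is aperiodic and satisfies $F'>0$.

For sensor 1, we get $m'(0)>0$. Conditioning on the other sources gives $E[F(x_1)\,a_{1k}s_k]>0$. The model is therefore regular, and Theorem 1(a) applies.

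The matrix $U$ conjugates two diagonal matrices with distinct entries, so it is a scaled permutation. After normalization, independence of the sources gives $\Delta(\theta)=\sum_k\Delta_k(\theta_k)$. Then (20) becomes $\sum_ka_{1k}\Delta_k'(\theta_k)=0$. Each $\Delta'_k$ is thus constant, and hence zero. The sources have the same marginal laws in the two models. So have their innovations, whose cumulant generating function is $\kappa(\theta)-\kappa(\theta\Lambda)$.

*Proof of Corollary 2:* By Theorem 1, the sensors agree, and $x$ and $\tilde x$ have the same law, up to scale. The spectral density of $x$ is positive almost everywhere. Each input is therefore a linear function of its output process, so $x$ is non-Gaussian and both representations can be realized on the same process.

Cheng [6] proved that, for a non-Gaussian process of finite variance whose spectral density is positive almost everywhere, a representation as a square-summable moving average of an i.i.d. sequence is unique up to scale and time shift. This gives the assertions on the filters and the inputs.
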